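\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ric}{Ric}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\E}{\mathbb{E}}

\title{Concentrated Geo-Privacy on Unbounded Spaces:\\ Property A and Nonpositive Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a point of a metric space can be released at every privacy level with an error that is bounded over all inputs. We consider spaces of bounded growth, such as bounded-degree graphs and complete manifolds with Ricci curvature bounded below. Under geo-privacy (GP), such a release requires subexponential growth. Under concentrated geo-privacy (CGP), we show that it is possible if and only if the space has Yu's \textit{property A}. Next, we use advanced composition to build a $\rho$-CGP mechanism with error $O(1/\rho)$, for $\rho\le 1$, on every CAT(0) space of bounded growth. The rate is optimal as $\rho\to0$ when the growth is exponential. It follows that all these spaces have property A, and hence that \textit{every CAT(0) group is exact}. The same holds for Helly groups and systolic groups. Finally, on every simply connected symmetric space of nonpositive curvature, with dimension $d$ and volume entropy $h$, we show that the optimal error is $\Theta(\sqrt{d/\rho}+h/\rho)$ with absolute constants.
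\end{abstract}

\section{Introduction}

\textit{Geo-privacy} protects a point of a metric space $(U,\dist)$ by making nearby points hard to tell apart. It comes in two main forms.

\begin{definition}[Geo-Privacy \cite{ABCP,CABP,LY}]
A mechanism $M$ is $(\varepsilon,\delta,\Delta)$-GP if
\[\Pr[M(x)\in S]\le e^{\varepsilon\dist(x,x')}\Pr[M(x')\in S]+\delta\]
for all measurable $S$ whenever $\dist(x,x')\le\Delta$. We write $(\varepsilon,\delta)$-GP when $\Delta=\infty$, and $\varepsilon$-GP when also $\delta=0$.
\end{definition}

\begin{definition}[Concentrated Geo-Privacy \cite{LY}]
A mechanism $M$ is $\rho$-CGP if its R\'enyi divergences satisfy $D_\alpha(M(x)\|M(x'))\le\alpha\rho\dist(x,x')^2$ for all $x,x'\in U$ and $\alpha>1$.
\end{definition}

The basic task is the \textit{identity query}: output a point of $U$ close to the input. A mechanism for it also answers every Lipschitz query with values in $U$. We define
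\[\err(M):=\sup_{x\in U}\big(\E\dist(M(x),x)^2\big)^{1/2},\qquad \Opt(\rho):=\inf\{\err(M): M\text{ is $\rho$-CGP}\}.\]
The supremum ranges over the whole space, so no public bound on the input is assumed.

\subsection{From Euclidean Space to General Metrics}

Liang and Yi \cite{LY} introduced CGP because it admits advanced composition, which GP does not. They obtained polynomial improvements in utility for Euclidean data, and suggested studying other metric spaces. This raises a basic question: \textit{on which spaces does CGP work at all, and what does advanced composition gain there?}

In $\mathbb{R}^d$, any privacy level can be reached by widening the noise. This fails on a $3$-regular tree, in hyperbolic space, and on positive definite matrices with the affine-invariant metric. In these spaces, every $(\varepsilon,\delta)$-GP mechanism with $\delta<1$ has infinite error once $\varepsilon$ is below the exponential growth rate of balls (Theorem~\ref{th:gp}). Switching to CGP and widening a Gaussian does not help either, since a mechanism that respects the symmetries of such a space cannot have arbitrarily small $\rho$ (Lemma~\ref{lm:equiv}).

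\subsection{Our Results}

A space has \textit{bounded growth} if it has a net whose balls grow at most exponentially, uniformly in the center (Definition~\ref{def:growth}). We prove the following.

\begin{enumerate}
\item \textbf{A characterization} (Theorem~\ref{th:char}). A space of bounded growth has $\Opt(\rho)<\infty$ for all $\rho>0$ if and only if it has property A. This is a weak form of amenability, introduced by Yu \cite{Yu} in his work on the coarse Baum--Connes conjecture.
\item \textbf{A mechanism for nonpositive curvature} (Theorem~\ref{th:convex}). On every CAT(0) space of bounded growth, $\Opt(\rho)=O(1/\rho)$ for $\rho\le1$, with a constant depending on the space. Only a rough form of convexity is needed. When the growth is exponential, the rate is optimal as $\rho\to0$.
\item \textbf{Sharp bounds on manifolds} (Theorems~\ref{th:hadamard} and~\ref{th:sym}). A $d$-dimensional Hadamard manifold with Ricci curvature at least $-K$ has $\Opt(\rho)=O(\sqrt{d/\rho}+\sqrt{dK}/\rho)$. If it is a symmetric space with volume entropy $h$, then $\Opt(\rho)=\Theta(\sqrt{d/\rho}+h/\rho)$. Both bounds hold for all $\rho>0$ with absolute constants.
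\end{enumerate}

The first two results have a consequence outside privacy. A \textit{CAT(0) group} is a group that acts properly and cocompactly by isometries on a proper CAT(0) space. An example is the fundamental group of any closed manifold of nonpositive curvature. Whether all such groups have property A, or equivalently are exact, is a well-known question in geometric group theory. Corollary~\ref{cor:groups} shows that they do.

The mechanism is simple. It starts at a public point, repeatedly moves a fraction $t_n$ of the way towards the input, and privatizes its new position. By convexity, such a move is $t_n$-Lipschitz in the input, so noise of a \textit{fixed} scale makes it $O(t_n)$-GP. To reach arbitrarily distant inputs we need $\sum t_n=\infty$, so basic composition gives no guarantee. Advanced composition charges only $\sum t_n^2$, which can be made as small as we like. Thus, on these spaces, advanced composition makes the difference between finite and infinite error.

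\subsection{Related Work}

CGP is the metric version of concentrated differential privacy \cite{BS}. It has been applied to tuples of Euclidean points \cite{LY} and to functions under the $L^2$ metric \cite{LSY}. Boedihardjo, Strohmer and Vershynin \cite{BSV} describe the optimal error of pure GP on connected spaces through packing numbers. Our Theorem~\ref{th:gp} uses the same standard arguments \cite{MT,HT} and is included for comparison.

Metric privacy in hyperbolic space has been used for text \cite{FDD}. Laplace and Gaussian mechanisms on manifolds appear in \cite{RBS,JCL}. Chang et al.\ \cite{CJMH} relate the R\'enyi privacy of heat diffusion to Ricci curvature, and add a confining potential to reach strong privacy on noncompact manifolds. We ask for an error bound that is uniform over all inputs. Refining a private estimate over several rounds is a familiar idea, as in \cite{BDKU}. Our step sizes are those of Robbins and Monro \cite{RM} in reverse order, and geodesic averaging with such weights appears in \cite{Sturm}.

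Property A was known for several classes of nonpositively curved spaces and groups. These include hyperbolic groups (see \cite{NY}), linear groups \cite{GHW}, finite-dimensional CAT(0) cube complexes \cite{BCGNW}, groups acting properly on locally finite buildings \cite{Lec}, and two-dimensional systolic complexes \cite{HO}. We know of no earlier proof for all CAT(0) groups, although our knowledge of the most recent work in that area is incomplete.

\section{Preliminaries}

\subsection{Notation}

We write $B(x,R)$ for a closed ball and $\log$ for the natural logarithm. A mechanism is a Markov kernel, and $M(x)$ denotes both its output and the law of that output. For a real random variable $W$, let $\|W\|_2:=(\E W^2)^{1/2}$. Recall that $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\E_Q[(dP/dQ)^\alpha]$ is nondecreasing in $\alpha$ and is at least $\KL(P\|Q)$. Hence a $\rho$-CGP mechanism satisfies
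\begin{equation}\label{eq:kl}
\KL(M(x)\|M(x'))\le\rho\dist(x,x')^2.
\end{equation}

\subsection{Geo-Privacy}

Both GP and CGP are preserved by post-processing. We also use the following facts.

\begin{lemma}[\cite{BS,LY}]\label{lm:basic}\leavevmode
\begin{enumerate}
\item[(1)] An $\varepsilon$-GP mechanism is $(\varepsilon^2/2)$-CGP.
\item[(2)] An adaptive composition of $\rho_i$-CGP mechanisms, $i=1,\dots,k$, is $(\sum_i\rho_i)$-CGP.
\item[(3)] If $f:U\to\mathbb{R}$ is $1$-Lipschitz, then $f(x)+\mathcal{N}(0,\sigma^2)$ is $\frac1{2\sigma^2}$-CGP.
\item[(4)] A $\rho$-CGP mechanism is $(\varepsilon,\delta,\Delta)$-GP whenever $\varepsilon\ge\rho\Delta+2\sqrt{\rho\log(1/\delta)}$.
\end{enumerate}
\end{lemma}

\subsection{Coarse Geometry}

\begin{definition}[Bounded Growth]\label{def:growth}
The space $U$ has \textit{bounded growth} if there are a set $Z\subseteq U$, called a net, and constants $a,b>0$ such that every point of $U$ is within distance $a$ of a point of $Z$, and
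\[v(R):=\sup_{x\in U}|Z\cap B(x,R)|\le e^{b(R+1)}\qquad\text{for all }R\ge0.\]
Its \textit{growth rate} is $g:=\limsup_{R\to\infty}\frac1R\log v(R)$. The growth is \textit{subexponential} if $g=0$, and \textit{exponential} if $\liminf_{R\to\infty}\frac1R\log v(R)>0$.
\end{definition}

Connected graphs of bounded degree have bounded growth. So do complete Riemannian manifolds with Ricci curvature bounded below, by the Bishop--Gromov inequality. We call a proper cocompact action by isometries \textit{geometric}. If a group $\Gamma$ acts geometrically on a proper geodesic space, then by the \v{S}varc--Milnor lemma \cite{BH} $\Gamma$ is finitely generated and quasi-isometric to the space. The space then has bounded growth, with an orbit as its net.

For $\lambda>g$, the \textit{exponential mechanism} $L$ \cite{MT,CABP} outputs $z\in Z$ with probability $L_x(z)\propto e^{-\lambda\dist(x,z)}$. Changing $x$ to $x'$ changes each weight, and hence their sum, by a factor of at most $e^{\lambda\dist(x,x')}$. So $L$ is $2\lambda$-GP. The weights sum to at least $e^{-\lambda a}$, which gives
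\begin{equation}\label{eq:rL}
r_L^2:=\err(L)^2\le e^{\lambda a}\sum_{n\ge0}(n+1)^2\,v(n+1)\,e^{-\lambda n}<\infty.
\end{equation}
Unless stated otherwise, we take $\lambda=b+1$.

We use Higson and Roe's form of property A. It agrees with Yu's definition because the balls of $Z$ of any fixed radius have uniformly bounded size.

\begin{definition}[Property A \cite{Yu,HR}]\label{def:A}
A space of bounded growth has \textit{property A} if for all $R,\eta>0$ there are $R'<\infty$ and probability distributions $(\xi_z)_{z\in Z}$ on $Z$ such that $\xi_z$ is supported in $B(z,R')$, and $\|\xi_z-\xi_{z'}\|_1\le\eta$ whenever $\dist(z,z')\le R$.
\end{definition}

Property A is invariant under quasi-isometries, and it fails in any space that coarsely contains a family of expanders \cite{NY}. A finitely generated group has property A if and only if it is \textit{exact}, meaning that its reduced $C^*$-algebra is exact \cite{HR,Ozawa}.

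\section{Spaces that Admit Geo-Privacy}

\subsection{GP and Subexponential Growth}

\begin{theorem}\label{th:gp}
Let $U$ have bounded growth with rate $g$. If $\varepsilon>2g$, there is an $\varepsilon$-GP mechanism with finite error. If $\varepsilon<g$ and $\delta<1$, every $(\varepsilon,\delta)$-GP mechanism has infinite error.
\end{theorem}

\begin{proof}
The first claim is \eqref{eq:rL} with $\lambda=\varepsilon/2$. For the second, let $M$ be $(\varepsilon,\delta)$-GP with finite error. By Markov's inequality there is an $s$ with $\Pr[M(z)\in B(z,s)]\ge(1+\delta)/2$ for all $z$. Thus
\[\Pr[M(x)\in B(z,s)]\ge e^{-\varepsilon R}(1-\delta)/2\qquad\text{for all }z\in Z\cap B(x,R).\]
An output lies in at most $v(s)$ of these balls. Summing over $z$ gives $v(R)\le2v(s)e^{\varepsilon R}/(1-\delta)$, so $g\le\varepsilon$.
\end{proof}

\subsection{CGP and Property A}

Property A controls only the total variation distance, and its distributions have bounded support. CGP controls all R\'enyi divergences at all distances, and forces all output distributions to have the same support. Nevertheless, each can be converted into the other.

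\begin{theorem}\label{th:char}
For a space $U$ of bounded growth, the following are equivalent.
\begin{enumerate}
\item[(i)] $U$ has property A.
\item[(ii)] $\Opt(\rho)<\infty$ for every $\rho>0$.
\item[(iii)] For all $\varepsilon>0$, $0<\delta<1$ and $\Delta<\infty$, there is an $(\varepsilon,\delta,\Delta)$-GP mechanism with finite error.
\end{enumerate}
\end{theorem}

\begin{proof}
(ii)$\Rightarrow$(iii) follows from Lemma~\ref{lm:basic}(4).

(iii)$\Rightarrow$(i). Given $R>0$ and $0<\eta<1$, take a mechanism of error $r<\infty$ with $\Delta=R$, $\delta=\eta/8$ and $e^{\varepsilon R}-1\le\eta/8$. Round its output to a net point within distance $a$, and let $\mu_z$ be the resulting law on input $z$. Then $\|\mu_z-\mu_{z'}\|_1\le\eta/2$ when $\dist(z,z')\le R$. With $R':=a+r\sqrt{8/\eta}$, the mass of $\mu_z$ outside $B(z,R')$ is at most $\eta/8$. Let $\xi_z$ be $\mu_z$ conditioned on this ball. Then $\|\xi_z-\mu_z\|_1\le\eta/4$, so Definition~\ref{def:A} holds.

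(i)$\Rightarrow$(ii). Fix $\rho$ and put $T:=4\lambda^2/\rho$. Take $(\xi_z)$ from Definition~\ref{def:A}, with $R>a$ and $\eta$ to be chosen. The mechanism $M$ draws $z\sim L(x)$ and outputs a sample from $\xi_z$. It is $2\lambda$-GP and has error at most $r_L+R'$. If $z_0\in Z$ is within distance $a$ of $x$, then
\[\sum_zL_x(z)\,\|\xi_z-\xi_{z_0}\|_1\le\eta+\frac{2r_L^2}{(R-a)^2}=:\tau.\]
Choose $R$ and $\eta$ so that $\tau\le e^{-3T}/T$.

Fix $x,x'$ and $\alpha>1$. Let $P:=M(x)$, $Q:=M(x')$ and $\varepsilon:=2\lambda\dist(x,x')$. We must show that $D_\alpha(P\|Q)\le\alpha\varepsilon^2/T$. If $\alpha\varepsilon\ge T$, this follows from $D_\alpha(P\|Q)\le\varepsilon$. So assume $\alpha\varepsilon<T$. Since
\[P-Q=\sum_z\big(L_x(z)-L_{x'}(z)\big)(\xi_z-\xi_{z_0})\quad\text{and}\quad|L_x(z)-L_{x'}(z)|\le(e^\varepsilon-1)L_x(z),\]
we have $\|P-Q\|_1\le(e^\varepsilon-1)\tau$. The ratio $w:=dP/dQ$ lies in $[e^{-\varepsilon},e^\varepsilon]$, and on this interval $w^{\alpha-2}\le e^{\alpha\varepsilon}\le e^T$. By Taylor's theorem,
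\[\E_Q[w^\alpha]-1=\E_Q[w^\alpha-1-\alpha(w-1)]\le\frac{\alpha(\alpha-1)}2e^T\,\E_Q(w-1)^2\le\frac{\alpha(\alpha-1)}2e^T(e^\varepsilon-1)^2\tau.\]
As $e^\varepsilon-1\le\varepsilon e^T$ and $\log u\le u-1$, we get $D_\alpha(P\|Q)\le\alpha\varepsilon^2e^{3T}\tau\le\alpha\varepsilon^2/T$.
\end{proof}

In particular, a space of bounded growth that coarsely contains expanders has a positive budget below which no CGP mechanism has finite error.

\subsection{Negative Results for CGP}

We next record two limits that apply even when property A holds. The first is the usual information bound (cf.\ \cite{BS}).

\begin{lemma}\label{lm:fano}
Let $M$ be $\rho$-CGP with error at most $r>0$. Let $\mu$ be a probability measure on $B(x_0,R)$ with $\mu(B(y,2r))\le q$ for all $y\in U$. Then $\frac34\log(1/q)\le\rho R^2+\log2$.
\end{lemma}

\begin{proof}
Let $P$ be the law of $(X,M(X))$ for $X\sim\mu$, and let $Q:=\mu\times M(x_0)$. By \eqref{eq:kl}, $\KL(P\|Q)\le\rho R^2$. The event $F$ that the two coordinates are within distance $2r$ has $P(F)\ge3/4$ and $Q(F)\le q$. By data processing, $\KL(P\|Q)\ge P(F)\log(1/Q(F))-\log2$.
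\end{proof}

\begin{corollary}\label{cor:lower}
If $U$ has bounded growth and its growth is exponential, then $\Opt(\rho)=\Omega(1/\rho)$ as $\rho\to0$.
\end{corollary}

\begin{proof}
Suppose $v(R)\ge e^{g_0R}$ for $R\ge R_0$, where $g_0>0$, and put $c:=\max\{R_0,(3b+3)/g_0\}$. Let $M$ be $\rho$-CGP with finite error, and put $r:=\max\{1,\err(M)\}$. Take $\mu$ uniform on $v(cr)$ net points in a ball of radius $cr$. Lemma~\ref{lm:fano} applies with $q=v(2r)/v(cr)\le e^{-3r}$, and gives $\rho c^2r^2\ge\frac94r-\log2\ge r$. So $\err(M)\ge1/(c^2\rho)$ when $\rho<1/c^2$.
\end{proof}

\paragraph{Symmetric noise does not suffice.}
Call $M$ \textit{equivariant} under a group $\Gamma$ of isometries if $M(\gamma x)$ and $\gamma M(x)$ have the same law for all $\gamma\in\Gamma$ and $x\in U$. On a manifold, this covers every noise density that is proportional to a function of the distance to the input.

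\begin{lemma}\label{lm:equiv}
Let a non-amenable group $\Gamma$ act geometrically on a proper geodesic space $U$. Then there is a $\rho>0$ for which no $\Gamma$-equivariant mechanism is $\rho$-CGP.
\end{lemma}

\begin{proof}
Let $M$ be equivariant and $\rho$-CGP, and fix $o\in U$. Post-process an output $u$ into $\gamma\in\Gamma$ with probability proportional to $e^{-\lambda\dist(u,\gamma o)}$, where $\lambda$ is large enough for these weights to be summable. This is also equivariant. If input $o$ yields the law $\mu$ on $\Gamma$, then input $\gamma o$ yields $\gamma\mu$. Pinsker's inequality and \eqref{eq:kl} give $\|\gamma\mu-\mu\|_1\le\sqrt{2\rho}\,\dist(\gamma o,o)$. If $\rho$ could be arbitrarily small, $\Gamma$ would satisfy Reiter's condition for amenability.
\end{proof}

\section{The Pursuit Mechanism}

Our mechanism breaks the symmetry by starting at an arbitrary public point $o\in U$. It is composed of building blocks of the following kind.

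\begin{definition}[Step Family]\label{def:step}
Let $\rho_0,r>0$. A \textit{$(\rho_0,r)$-step family} assigns to each $y\in U$ and $t\in(0,1]$ a mechanism $\Step_{y,t}$ that is $\rho_0t^2$-CGP and satisfies
\[\big\|\dist(\Step_{y,t}(x),x)\big\|_2\le(1-t)\dist(y,x)+r\qquad\text{for all }x\in U.\]
So that steps can be chained, we also require that they depend measurably on $y$, or that they all take values in one countable set.
\end{definition}

Algorithm~\ref{alg:pursuit} takes steps with $t=2/(n+1)$, where $n$ \textit{decreases} from $N$ to $m+1$. The value of $m$ depends only on the budgets. A more distant input needs a larger $N$, but this only prepends steps whose costs form the tail of a convergent series.

\begin{algorithm}
\caption{Pursuit}\label{alg:pursuit}
\begin{flushleft}
\textbf{Input}: $x\in U$; a public point $o\in U$; a $(\rho_0,r)$-step family; $0<\rho\le\rho_0$\\
\textbf{Output}: a point of $U$
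\end{flushleft}
\begin{algorithmic}[1]
\STATE $m\gets\lceil8\rho_0/\rho\rceil-1$, \ $\sigma\gets1/\sqrt\rho$
\STATE $\tilde D\gets\dist(o,x)+W$, \ $W\sim\mathcal{N}(0,\sigma^2)$
\STATE $N\gets$ the least integer above $m$ with $N(N+1)\ge m(m+1)(\sigma+|\tilde D|)/r$
\STATE $Y_N\gets o$
\FOR{$n=N,N-1,\dots,m+1$}
\STATE $Y_{n-1}\gets\Step_{Y_n,\,2/(n+1)}(x)$
\ENDFOR
\RETURN $Y_m$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:pursuit}
On any metric space with a $(\rho_0,r)$-step family, and for any $0<\rho\le\rho_0$, Algorithm~\ref{alg:pursuit} is $\rho$-CGP and has error at most $11r\rho_0/\rho$.
\end{theorem}

\begin{proof}
\textit{Privacy.} By Lemma~\ref{lm:basic}(3), computing $N$ is $(\rho/2)$-CGP. For each fixed $N$, the loop is an adaptive composition with total budget
\[\sum_{n=m+1}^N\frac{4\rho_0}{(n+1)^2}\le\frac{4\rho_0}{m+1}\le\frac\rho2.\]
By Lemma~\ref{lm:basic}(2), the algorithm is $\rho$-CGP.

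\textit{Utility.} Condition on $W$, and let $e_n:=\|\dist(Y_n,x)\|_2$ under this conditioning. Definition~\ref{def:step}, applied conditionally on $Y_n$, and Minkowski's inequality give
\[e_{n-1}\le\Big\|\frac{n-1}{n+1}\dist(Y_n,x)+r\Big\|_2\le\frac{n-1}{n+1}\,e_n+r.\]
Dividing by $(n-1)n$,
\[\frac{e_{n-1}}{(n-1)n}\le\frac{e_n}{n(n+1)}+r\Big(\frac1{n-1}-\frac1n\Big).\]
We sum over $n=m+1,\dots,N$, and use $e_N=\dist(o,x)\le|\tilde D|+|W|$ and the choice of $N$:
\[e_m\le(m+1)r+\frac{m(m+1)}{N(N+1)}\,e_N\le(m+1)r+r\,\frac{|\tilde D|+|W|}{\sigma+|\tilde D|}\le(m+2)r+\frac{r|W|}\sigma.\]
Taking the $L^2$ norm over $W$ bounds the error by $(m+3)r\le(8\rho_0/\rho+3)r\le11r\rho_0/\rho$.
\end{proof}

\textbf{Remark}: The number of rounds grows like $\sqrt{\dist(o,x)}$. Neither the privacy guarantee nor the error bound depends on this distance.

\section{Applications}

We now construct step families, first from the exponential mechanism and then from the Gaussian mechanism.

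\subsection{CAT(0) and Roughly Convex Spaces}

\begin{definition}[Rough Convexity]\label{def:convex}
The space $U$ is \textit{roughly convex} if there are constants $c_1\ge1$ and $c_2\ge0$, and points $p_t(y,x)\in U$ for all $x,y\in U$ and $t\in(0,1]$, such that
\begin{align}
\dist(p_t(y,x),x)&\le(1-t)\dist(y,x)+c_2,\label{eq:progress}\\
\dist(p_t(y,x),p_t(y,x'))&\le c_1t\dist(x,x')+c_2\qquad\text{for all }x'\in U.\label{eq:contract}
\end{align}
\end{definition}

This is a variant of the geodesic case of coarse convexity \cite{FO}. In the first three examples below, $p_t(y,x)$ lies a fraction $t$ of the way along a chosen geodesic from $y$ to $x$.
\begin{enumerate}
\item CAT(0) spaces are roughly convex with $c_1=1$ and $c_2=0$, because their metric is convex \cite[Proposition II.2.2]{BH}.
\item Injective metric spaces admit a choice of geodesics with the same constants \cite{Lang}.
\item In a systolic complex, any two vertices are joined by a \textit{good geodesic}. Two good geodesics $(u_i)_{i=0}^k$ and $(u'_i)_{i=0}^{k'}$ with $u_0=u'_0$ satisfy $\dist(u_{\lfloor tk\rfloor},u'_{\lfloor tk'\rfloor})\le t\dist(u_k,u'_{k'})+O(1)$ \cite{OP}. So the vertex set is roughly convex.
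\item If $U$ is roughly convex and all its points are within a bounded distance of $U'\subseteq U$, then rounding $p_t$ to $U'$ shows that $U'$ is roughly convex. This covers locally finite Helly graphs, which lie in this way in their injective hulls \cite{CCGHO}.
\end{enumerate}

\begin{theorem}\label{th:convex}
Let $U$ be a roughly convex space of bounded growth. Then $\Opt(\rho)\le C/\rho$ for all $0<\rho\le1$, where $C$ depends only on $a,b,c_1,c_2$. If the growth is exponential, then $\Opt(\rho)=\Theta(1/\rho)$ as $\rho\to0$.
\end{theorem}

When $c_2=0$, a step can simply apply the exponential mechanism to $p_t(y,x)$. When $c_2>0$, this could cost a constant in every round. We therefore first replace the score by a Lipschitz one, using McShane's extension formula.

\begin{proof}
Fix $y$ and $t$. For $x\in U$ and $z\in Z$, define
\[s(x,z):=\inf_{u\in U}\big\{\dist(p_t(y,u),z)+c_1t\dist(u,x)\big\}.\]
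This function is $c_1t$-Lipschitz in $x$. Using \eqref{eq:contract} for the lower bound and $u=x$ for the upper bound,
\begin{equation}\label{eq:score}
\dist(p_t(y,x),z)-c_2\le s(x,z)\le\dist(p_t(y,x),z).
\end{equation}
Let $\Step_{y,t}(x)$ output $z\in Z$ with probability proportional to $e^{-\lambda s(x,z)}$. This mechanism is $2\lambda c_1t$-GP. By Lemma~\ref{lm:basic}(1), it is $\rho_0t^2$-CGP with $\rho_0:=2\lambda^2c_1^2\ge1$.

By \eqref{eq:score}, it outputs $z$ with probability at most $e^{\lambda c_2}L_{p_t(y,x)}(z)$. So its distance from $p_t(y,x)$ has $L^2$ norm at most $e^{\lambda c_2/2}r_L$. Together with \eqref{eq:progress}, this gives a $(\rho_0,r)$-step family with $r:=1+c_2+e^{\lambda c_2/2}r_L$. The upper bound follows from Theorem~\ref{th:pursuit} and \eqref{eq:rL}, and the lower bound is Corollary~\ref{cor:lower}.
\end{proof}

\subsection{Exactness of Groups}

\begin{corollary}\label{cor:groups}
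Every roughly convex space of bounded growth has property A. In particular, a group is exact if it acts geometrically on a proper CAT(0) space, a proper injective metric space, a locally finite Helly graph, or a locally finite systolic complex.
\end{corollary}

\begin{proof}
The first claim follows from Theorems~\ref{th:convex} and~\ref{th:char}. In each listed case, the space (or its vertex set) is roughly convex, has bounded growth, and is quasi-isometric to the group. So the group has property A.
\end{proof}

Property A implies a coarse embedding into Hilbert space \cite{Yu}, so none of these spaces coarsely contains expanders. The error bound makes the embedding quantitative.

\begin{corollary}
A roughly convex space of bounded growth has a Lipschitz map $F$ into Hilbert space such that $\|F(x)-F(x')\|=\Omega(\sqrt D/\log D)$ as $D=\dist(x,x')\to\infty$.
\end{corollary}

\begin{proof}
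For $j\ge1$, let $f_j(x)\in\ell_2(Z)$ be the entrywise square root of the output law in Theorem~\ref{th:convex} with $\rho=2^{-j}$. Squared Hellinger distance is at most KL divergence, so $\|f_j(x)-f_j(x')\|^2\le2^{-j}D^2$. Hence $F(x):=\bigoplus_jj^{-1}2^{j/2}(f_j(x)-f_j(o))$ is Lipschitz. If $D>8C2^j$, the ball $B(x,4C2^j)$ has probability at least $15/16$ on input $x$ and at most $1/16$ on input $x'$. Then $\|f_j(x)-f_j(x')\|\ge1/2$. Take the largest such $j$.
\end{proof}

\subsection{Hadamard Manifolds}

A \textit{Hadamard manifold} is a complete, simply connected Riemannian manifold of nonpositive sectional curvature. It is CAT(0). Here we can make the dependence on the dimension explicit.

\begin{theorem}\label{th:hadamard}
Let $U$ be a $d$-dimensional Hadamard manifold with $\Ric\ge-K$, where $K\ge0$. For all $\rho>0$,
\[\Opt(\rho)\le\max\big\{\sqrt{2d/\rho},\ 22\sqrt{dK}/\rho\big\}.\]
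\end{theorem}

Large budgets are handled by the Riemannian Gaussian mechanism \cite{JCL}. We analyze it with a log-Sobolev inequality, an approach to Gibbs mechanisms that goes back to \cite{MASN}.

\begin{lemma}\label{lm:gauss}
In the setting of Theorem~\ref{th:hadamard}, let $\rho>0$ with $\rho\ge2K$, and put $f_x:=\frac12\dist(x,\cdot)^2$. The mechanism $G$ whose output has density proportional to $e^{-\rho f_x}$ with respect to volume is $\rho$-CGP, and $\err(G)\le\sqrt{2d/\rho}$.
\end{lemma}

\begin{proof}
The areas of spheres grow at most exponentially, so all the integrals below converge.

\textit{Privacy.} On a Hadamard manifold, $f_x$ is smooth, $\operatorname{Hess}f_x\ge1$, and $\nabla f_x(y)=-\exp_y^{-1}(x)$. Moreover, $\exp_y^{-1}$ is $1$-Lipschitz. So $\varphi:=\rho(f_{x'}-f_x)$ satisfies $|\nabla\varphi|\le\rho\dist(x,x')$. Since $\Ric+\rho\operatorname{Hess}f_{x'}\ge\rho/2$, the Bakry--\'Emery criterion \cite{BGL} gives, for $Q:=G(x')$,
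\[\E_Q[u^2\log u^2]-\E_Q[u^2]\log\E_Q[u^2]\le\frac4\rho\,\E_Q|\nabla u|^2.\]
Let $\psi(\theta):=\log\E_Qe^{\theta\varphi}$. Taking $u=e^{\theta\varphi/2}$ yields $\theta\psi'(\theta)-\psi(\theta)\le\theta^2\rho\dist(x,x')^2$. Equivalently, $(\psi(\theta)/\theta)'\le\rho\dist(x,x')^2$ for $\theta>0$. The density of $G(x)$ with respect to $Q$ is $e^{\varphi-\psi(1)}$, so
\[D_\alpha(G(x)\|Q)=\frac\alpha{\alpha-1}\Big(\frac{\psi(\alpha)}\alpha-\psi(1)\Big)\le\alpha\rho\dist(x,x')^2.\]

\textit{Utility.} Let $s:=\dist(x,\cdot)$. The Laplacian comparison theorem and $u\coth u\le1+u$ give $\operatorname{div}\nabla f_x\le d+\sqrt{dK}\,s$. The integral of $\operatorname{div}(e^{-\rho f_x}\nabla f_x)$ over $U$ vanishes, and $|\nabla f_x|=s$. Hence, under $G(x)$,
\[\rho\,\E s^2=\E\operatorname{div}\nabla f_x\le d+\sqrt{d\rho/2}\,\|s\|_2.\]
Solving this quadratic inequality gives $\|s\|_2\le\sqrt{2d/\rho}$.
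\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hadamard}]
If $\rho\ge2K$, use Lemma~\ref{lm:gauss}. Otherwise, let $G$ be the mechanism of that lemma with budget $\rho_0:=2K$. Its error is at most $r:=\sqrt{d/K}$. Let $p_t(y,x)$ be the point a fraction $t$ of the way along the geodesic from $y$ to $x$. It is continuous in $y$ and $t$-Lipschitz in $x$, so $\Step_{y,t}(x):=G(p_t(y,x))$ is a $(\rho_0,r)$-step family. Theorem~\ref{th:pursuit} gives error at most $22\sqrt{dK}/\rho$.
\end{proof}

\subsection{Symmetric Spaces}

On a symmetric space, all balls of radius $R$ have the same volume $V(R)$. The \textit{volume entropy} is $h:=\lim_{R\to\infty}\frac1R\log V(R)$. We need the following estimates, whose proof is deferred to Appendix~\ref{app:sym}.

\begin{lemma}\label{lm:roots}
Let $U$ be a simply connected symmetric space of nonpositive curvature, with dimension $d$ and volume entropy $h$.
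\begin{enumerate}
\item[(1)] $V(8s)\ge4^de^{hs}V(s)$ for all $s>0$.
\item[(2)] If $U$ is irreducible and not flat, then $\Ric=-K$ for a constant $K$ with $dK\le12h^2$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{th:sym}
Let $U$ be a simply connected symmetric space of nonpositive curvature, with dimension $d\ge1$ and volume entropy $h$. For all $\rho>0$, with absolute implied constants,
\[\Opt(\rho)=\Theta\Big(\sqrt{\frac d\rho}+\frac h\rho\Big).\]
\end{theorem}

\begin{proof}
Write $U$ as a Riemannian product of a Euclidean space and irreducible non-flat factors. Their dimensions $d_i$ and entropies $h_i$ satisfy $d=\sum_id_i$ and $h^2=\sum_ih_i^2$. Run the mechanism of Theorem~\ref{th:hadamard} independently on each factor, with the same $\rho$. Both R\'enyi divergences and squared distances add over the factors, so the result is $\rho$-CGP. By Lemma~\ref{lm:roots}(2), its squared error is $O(\sum_i(d_i/\rho+h_i^2/\rho^2))=O(d/\rho+h^2/\rho^2)$.

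Conversely, suppose a $\rho$-CGP mechanism has error at most $r>0$. Apply Lemma~\ref{lm:fano} to the normalized volume on a ball of radius $16r$, and use Lemma~\ref{lm:roots}(1) with $s=2r$:
\[256\rho r^2\ge\tfrac34(d\log4+2hr)-\log2\ge\tfrac13d+\tfrac32hr.\]
Thus $r=\Omega(\sqrt{d/\rho})$ and $r=\Omega(h/\rho)$.
\end{proof}

\paragraph{Hyperbolic space.} In dimension $d\ge2$ and curvature $-1$ we have $h=d-1$. The optimal CGP error is $\Theta(\sqrt{d/\rho}+d/\rho)$. By Theorem~\ref{th:gp}, the GP error is infinite for all $\varepsilon<d-1$.

\paragraph{Positive definite matrices.} Consider real symmetric positive definite $n\times n$ matrices, $n\ge2$, with $\dist(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F$. Here $d=n(n+1)/2$ and $h^2=n(n^2-1)/12$. The optimal CGP error is $\Theta(n/\sqrt\rho+n^{3/2}/\rho)$.

\section{Concluding Remarks}

Among spaces of bounded growth, GP achieves finite error at all budgets exactly when the growth is subexponential, and CGP does so exactly under property A. Advanced composition shows that the second class contains all the roughly convex ones. Two questions remain. First, the characterization is qualitative, and the rate $1/\rho$ need not be optimal when the growth is subexponential, as $\mathbb{R}^d$ shows. We do not know the optimal rate on a general space with property A. Second, our proof relies on the factor $t$ in \eqref{eq:contract}. It does not cover groups, such as automatic groups, whose preferred paths are only known to stay a bounded distance apart.

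\begin{thebibliography}{99}\small

\bibitem{ABCP} M.~Andr\'es, N.~Bordenabe, K.~Chatzikokolakis, and C.~Palamidessi. Geo-indistinguishability: Differential privacy for location-based systems. In \textit{CCS}, 2013.

\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux. \textit{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BDKU} S.~Biswas, Y.~Dong, G.~Kamath, and J.~Ullman. CoinPress: Practical private mean and covariance estimation. In \textit{NeurIPS}, 2020.

\bibitem{BSV} M.~Boedihardjo, T.~Strohmer, and R.~Vershynin. Metric geometry of the privacy-utility tradeoff. arXiv:2405.00329, 2024.

\bibitem{BH} M.~Bridson and A.~Haefliger. \textit{Metric Spaces of Non-Positive Curvature}. Springer, 1999.

\bibitem{BCGNW} J.~Brodzki, S.~Campbell, E.~Guentner, G.~Niblo, and N.~Wright. Property A and CAT(0) cube complexes. \textit{J. Funct. Anal.}, 256, 2009.

\bibitem{BS} M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \textit{TCC}, 2016.

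\bibitem{CCGHO} J.~Chalopin, V.~Chepoi, A.~Genevois, H.~Hirai, and D.~Osajda. Helly groups. \textit{Geom. Topol.}, 29, 2025.

\bibitem{CJMH} X.~Chang, Y.~Jiang, C.~Mostajeran, and Q.~Hu. Geometric R\'enyi differential privacy: Ricci curvature characterized by heat diffusion mechanisms. arXiv:2604.20761, 2026.

\bibitem{CABP} K.~Chatzikokolakis, M.~Andr\'es, N.~Bordenabe, and C.~Palamidessi. Broadening the scope of differential privacy using metrics. In \textit{PETS}, 2013.

\bibitem{FDD} O.~Feyisetan, T.~Diethe, and T.~Drake. Leveraging hierarchical representations for preserving privacy and utility in text. In \textit{ICDM}, 2019.

\bibitem{FO} T.~Fukaya and S.~Oguni. A coarse Cartan--Hadamard theorem with application to the coarse Baum--Connes conjecture. \textit{J. Topol. Anal.}, 12, 2020.

\bibitem{GHW} E.~Guentner, N.~Higson, and S.~Weinberger. The Novikov conjecture for linear groups. \textit{Publ. Math. IH\'ES}, 101, 2005.

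\bibitem{HT} M.~Hardt and K.~Talwar. On the geometry of differential privacy. In \textit{STOC}, 2010.

\bibitem{Hel1} S.~Helgason. \textit{Differential Geometry, Lie Groups, and Symmetric Spaces}. Academic Press, 1978.

\bibitem{Hel2} S.~Helgason. \textit{Groups and Geometric Analysis}. Academic Press, 1984.

\bibitem{HR} N.~Higson and J.~Roe. Amenable group actions and the Novikov conjecture. \textit{J. Reine Angew. Math.}, 519, 2000.

\bibitem{HO} N.~Hoda and D.~Osajda. Two-dimensional systolic complexes satisfy property A. \textit{Internat. J. Algebra Comput.}, 28, 2018.

\bibitem{JCL} Y.~Jiang, X.~Chang, Y.~Liu, L.~Ding, L.~Kong, and B.~Jiang. Gaussian differential privacy on Riemannian manifolds. In \textit{NeurIPS}, 2023.

\bibitem{Lang} U.~Lang. Injective hulls of certain discrete metric spaces and groups. \textit{J. Topol. Anal.}, 5, 2013.

\bibitem{Lec} J.~L\'ecureux. Amenability of actions on the boundary of a building. \textit{Int. Math. Res. Not.}, 2010.

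\bibitem{LSY} Y.~Liang, T.~Shu, and K.~Yi. Function privatization in the local model. arXiv:2607.27164, 2026.

\bibitem{LY} Y.~Liang and K.~Yi. Concentrated geo-privacy. In \textit{CCS}, 2023. arXiv:2305.19756.

\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \textit{FOCS}, 2007.

\bibitem{MASN} K.~Minami, H.~Arai, I.~Sato, and H.~Nakagawa. Differential privacy without sensitivity. In \textit{NeurIPS}, 2016.

\bibitem{NY} P.~Nowak and G.~Yu. \textit{Large Scale Geometry}. European Mathematical Society, 2012.

\bibitem{OP} D.~Osajda and P.~Przytycki. Boundaries of systolic groups. \textit{Geom. Topol.}, 13, 2009.

\bibitem{Ozawa} N.~Ozawa. Amenable actions and exactness for discrete groups. \textit{C. R. Acad. Sci. Paris S\'er. I}, 330, 2000.

\bibitem{RBS} M.~Reimherr, K.~Bharath, and C.~Soto. Differential privacy over Riemannian manifolds. In \textit{NeurIPS}, 2021.

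\bibitem{RM} H.~Robbins and S.~Monro. A stochastic approximation method. \textit{Ann. Math. Statist.}, 22, 1951.

\bibitem{Sturm} K.-T.~Sturm. Probability measures on metric spaces of nonpositive curvature. \textit{Contemp. Math.}, 338, 2003.

\bibitem{Yu} G.~Yu. The coarse Baum--Connes conjecture for spaces which admit a uniform embedding into Hilbert space. \textit{Invent. Math.}, 139, 2000.

\end{thebibliography}

\appendix
\section{Proof of the Estimates for Symmetric Spaces}\label{app:sym}

We use the following standard facts \cite{Hel1,Hel2}. Let $\mathfrak a\cong\mathbb{R}^l$ be the tangent space of a maximal flat, including the Euclidean factor. Regard the positive roots $\beta$, with multiplicities $m_\beta$, as vectors in $\mathfrak a$. Let $\mathfrak a^+$ be the cone of all $H$ with $\langle\beta,H\rangle\ge0$ for every such $\beta$. Then $d=l+\sum_\beta m_\beta$ and, for a constant $c>0$,
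\[V(s)=c\int_{H\in\mathfrak a^+,\,|H|\le s}\ \prod_\beta\sinh^{m_\beta}\langle\beta,H\rangle\,dH,\qquad\Ric(H,H)=-\sum_\beta m_\beta\langle\beta,H\rangle^2.\]
The vector $w:=\sum_\beta m_\beta\beta$ lies in $\mathfrak a^+$, and $h=|w|$. If $U$ is irreducible and not flat, then it is an Einstein manifold, its roots span $\mathfrak a$, and their lengths differ by a factor of at most $2$.

For positive definite matrices, the positive roots are $(\mathbf e_i-\mathbf e_j)/2$ for $i<j$, each with multiplicity $1$. This gives the value $h^2=n(n^2-1)/12$ used above.

\begin{proof}[Proof of Lemma~\ref{lm:roots}]
(1) Dilating the domain of integration and using $\sinh4u\ge4\sinh u$ for $u\ge0$ gives $V(8s)\ge4^dV(2s)$. It remains to show $V(2s)\ge e^{hs}V(s)$, which is trivial if $h=0$. If $h>0$, translation by $sw/h$ maps the domain for $V(s)$ into the domain for $V(2s)$. Since $\sinh(u+u')\ge e^{u'}\sinh u$ for $u,u'\ge0$, it multiplies the integrand by at least $e^{\langle w,sw/h\rangle}=e^{hs}$.

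(2) The function $H\mapsto\sum_\beta m_\beta|\langle\beta,H\rangle|$ is invariant under the Weyl group and equals $\langle w,H\rangle$ on $\mathfrak a^+$. So it is at most $h$ on the unit sphere. For $H$ uniform on that sphere, $\E H_1^2=1/l$ and $\E H_1^4\le3/l^2$, so H\"older's inequality gives $\E|H_1|\ge1/\sqrt{3l}$. Averaging,
\[h\ge\frac T{\sqrt{3l}},\qquad\text{where }T:=\sum_\beta m_\beta|\beta|.\]
Taking the trace of $\Ric$ on $\mathfrak a$ gives $\sum_\beta m_\beta|\beta|^2=lK$. If $\ell$ is the largest root length, then $T\ge lK/\ell$ and $T\ge(d-l)\ell/2$. There are at least $l$ positive roots, so $d-l\ge d/2$. Multiplying the two bounds gives $T^2\ge ldK/4$, and hence $h^2\ge dK/12$.
\end{proof}

\end{document}
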